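# Contraction or Universality in Damped Quadratic Affine Port-Hamiltonian Systems with Rich Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider port-Hamiltonian systems with a positive definite quadratic Hamiltonian, an affine interconnection matrix and a constant positive definite dissipation matrix. We classify their response to time-varying inputs, assuming that the ports are *rich*: open-loop inputs of unrestricted amplitude can approximate every translation of the state space. Richness holds under full actuation and, for divergence-free nonlinearities, under a rank condition that a single port can satisfy. A finite linear algebra test then separates two cases. Either the system is a cascade that contracts under every bounded input, or it is universal: for some $d\ge2$, rescaled period maps of a quotient system approximate every orientation-preserving diffeomorphism of $\mathbb R^d$. Under the same assumption, differential passivity holds exactly when the input-output map from rest is linear. The universal case includes the sixth-order synchronous generator with generic inductances, an asymmetric rigid body with one generic torque, and a system that is shifted passive at all of its forced equilibria.

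## 1. Introduction

Passivity turns the energy balance of a physical system into a stability certificate. When the system operates at a nonzero steady state, the relevant property is *shifted passivity*, which compares an arbitrary trajectory with that steady state [2, 3]. When sources and loads vary in time, two arbitrary trajectories have to be compared. This leads to contraction [4] and to incremental and differential passivity [5].

Monshizadeh, Monshizadeh, Ortega and van der Schaft [1] obtained conditions for shifted passivity of port-Hamiltonian (pH) systems with state-dependent structure matrices. For *quadratic affine* pH systems, which include electrical machines and rigid bodies, these conditions become one constant matrix inequality. The connection with contraction and differential passivity was left open in [1].

Implications between differential, Krasovskii and shifted passivity have since been derived in [6], and pH systems with a monotone structure are studied in [7]. On the negative side, Sontag [8] constructed systems that converge under constant inputs and are chaotic under periodic ones. Duvall and Sontag [9] showed that global exponential stability does not imply entrainment. These works provide sufficient conditions or particular counterexamples.

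Our main contribution is a complete classification for quadratic affine pH systems with positive definite dissipation and rich ports. It uses one decreasing chain of subspaces $\mathcal I_0\supseteq\mathcal I_1\supseteq\cdots$, computed from the coefficients.

- If the chain reaches zero, the system is contracting.
- Otherwise, periodic inputs reproduce at small scale, on a quotient system, every orientation-preserving diffeomorphism in some dimension $d\geq 2$. Horseshoes and arbitrary finite collections of subharmonics are special cases.
- Differential passivity is equivalent to the output vanishing on $\mathcal I_1$, and to linearity of the input-output map from rest.

A second contribution concerns the number of ports. Control of whole flow maps is usually obtained from fast oscillations [11]; see also [10, 12]. For a quadratic drift, these produce the new constant directions with one sign only. For divergence-free nonlinearities we remove this obstacle by combining Coron's return method [13] with time reversal.

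The notion of universality through rescaling is adapted from Turaev [14], and prescribing dynamics along center directions is an idea used by Poláčik [15]. The Lie algebra generated by the Jacobians of a lossless quadratic field also appears in [16], where it is computed for a particular model. Here, energy conservation places it within Cartan's classification, which we combine with the semigroup theory of San Martin and Tonelli.

Section 2 formulates the problem, and Section 3 gives the main results. Universality is proved in Section 4. Section 5 contains three case studies, and Section 6 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $g'$ is the Jacobian of a map $g$. The bracket of vector fields is $[X,Y]=Y'X-X'Y$. Vectors are identified with constant fields, so that $[v,X]=\partial_vX$. Limits of maps are uniform on compact sets.

## 2. Problem Formulation

Consider the pH system
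$$\dot x=\Big(J_0+\sum_{i=1}^n x_iJ_i-R\Big)Qx+Gu,\qquad y=G^\top Qx,$$
with $x\in\mathbb R^n$, constant skew-symmetric $J_i$, constant $G$, and constant $Q>0$, $R>0$. In the coordinates $Q^{1/2}x$ it takes the form
$$\dot x=f(x)+Gu,\qquad f(x)=Ax+N(x),\qquad y=G^\top x. \tag{1}$$
Here $x^\top Ax\le-\rho\|x\|^2$ for some $\rho>0$. The field $N$ is homogeneous quadratic and *lossless*, meaning that $x^\top N(x)=0$.

The matrix $D_v:=N'(v)$ is linear in $v$, and
$$D_vz=D_zv,\qquad N(v+z)=N(v)+D_vz+N(z),\qquad z^\top D_vz=-v^\top N(z). \tag{2}$$
In particular,
$$f(x)-f(\tilde x)=\big(A+D_{(x+\tilde x)/2}\big)(x-\tilde x). \tag{3}$$
The test of [1] at a forced equilibrium $\bar x$ asks that the symmetric part of $A+D_{\bar x}$ be negative semidefinite.

**Definition 1.** The system is *contracting* if for every $c>0$ there is a matrix $P>0$ such that
$$(A+D_v)^\top P+P(A+D_v)\le-\rho P\qquad\text{whenever }\|v\|\le c.$$

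Under a bounded input, all large balls centered at the origin are forward invariant. By (3), any two solutions of a contracting system then approach each other exponentially. A periodic input thus has a unique periodic response, which attracts all solutions.

We call a subspace $\mathcal I$ an *ideal* if it is invariant under $A$ and all $D_v$. By (3), the class of $x$ modulo $\mathcal I$ obeys a closed equation, the *quotient system*. Identifying $\mathbb R^n/\mathcal I$ with $\mathcal I^\perp$ shows that it is again of the form (1). Define
$$\mathcal I_0=\mathbb R^n,\qquad \mathcal I_{k+1}=\text{the smallest ideal containing }N(\mathcal I_k). \tag{4}$$
Since $2N(z)=D_zz$, this chain decreases, and $\mathcal I_{n+1}=\mathcal I_n$. Computing it requires only matrix products and ranks.

For a smooth input supported in $(0,T)$, the map $\Phi:x(0)\mapsto x(T)$ is called a *period map*. Its iterates describe the response to the $T$-periodic extension of the input.

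**Definition 2.** The system is *universal of order $d$* if there are a quotient system, with state space $V$, and a linear projector $\Pi$ of $V$ onto a $d$-dimensional subspace $V_c$ with the following property. Let $\Psi$ be a smooth orientation-preserving diffeomorphism of $V_c$, let $\mathcal K\subset V$ be compact, and let $\delta>0$. Then for every sufficiently small $\varepsilon>0$, some period map $\Phi$ of the quotient system satisfies
$$\|\varepsilon^{-1}\Phi(\varepsilon z)-\Psi(\Pi z)\|<\delta,\qquad z\in\mathcal K.$$

**Remark 3.** For $d\ge2$, universality has consequences for the full system (1). Choose $\Psi$ with cycles of any prescribed lengths, along which $\|\Psi'\|<1$. For small $\delta$, the map $\Phi$ sends small balls around the rescaled cycles cyclically into one another. Intersect their preimages in $\mathbb R^n$ with a large invariant ball. Brouwer's theorem then gives coexisting subharmonic responses of the prescribed orders, so the system is not contracting.

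Likewise, if $\Psi$ has a Smale horseshoe, its covering relations survive uniformly small perturbations [22]. The period map of (1) then has a compact forward invariant set that factors onto the full shift on two symbols.

## 3. Main Results

### 3.1. Richness of the ports

A map $\mathbb R^n\to\mathbb R^n$ is *attainable* if it is a limit of period maps. Attainable maps are closed under composition and limits. They include the forward flow of $f$ and the transition maps of piecewise continuous inputs. Short pulses show that they also include the translations along $\operatorname{im}G$.

**Assumption 1.** The ports are *rich*: every translation of $\mathbb R^n$ is attainable.

This assumption asks one input to shift a whole compact set of initial states almost rigidly. It can nevertheless be verified algebraically.

**Proposition 4.** *Assumption 1 holds in each of the following cases.*

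*(a) $\operatorname{im}G=\mathbb R^n$.*

*(b) $\operatorname{div}N=0$, and no proper subspace $W\supseteq\operatorname{im}G$ satisfies $N(W)\subseteq W$.*

**Proof.** Case (a) is immediate. For (b), consider the lossless system
$$\frac{d\xi}{ds}=N(\xi)+Gv. \tag{5}$$
Since $[a,[b,N]]=D_ab$, its Lie algebra contains all constant fields. The flow of $N$ preserves volume and the norm, so its recurrent points are dense. A bracket-generating system with such a drift is controllable by piecewise constant controls [17, 18].

By normal accessibility of bracket-generating systems [17], there is also a piecewise constant control for which the endpoint, starting from $0$, has rank $n$ as a function of the durations. Append a control that returns to $0$, and call the resulting loop $\xi_0:[0,s_0]\to\mathbb R^n$.

Fix $b\in\mathbb R^n$. By the inverse function theorem, small changes of the durations give solutions $(\xi_\varepsilon,v_\varepsilon)$ of (5) from $0$ to $\varepsilon b$, which tend to the loop as $\varepsilon\to0$. Apply $u(t)=\varepsilon^{-2}v_\varepsilon(t/\varepsilon)$ to (1), and write
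$$x(t)=\varepsilon^{-1}\xi_\varepsilon(s)+z(s),\qquad s=t/\varepsilon.$$
By (2),
$$\frac{dz}{ds}=A\xi_\varepsilon+D_{\xi_\varepsilon}z+\varepsilon f(z).$$
Initially $x=z$, and at the final time $x=z+b$. Letting $\varepsilon\to0$ shows that $z\mapsto\Theta(z)+b$ is attainable, where $\Theta$ is the affine transition map of $dz/ds=A\xi_0+D_{\xi_0}z$.

As $N$ is even, $s\mapsto-\xi_0(s_0-s)$ is another loop of (5). Its affine equation is the time reversal of the previous one. Using this loop without perturbation shows that $\Theta^{-1}$ is attainable. The composition of the two maps is the translation by $b$. ∎

For $w\in\mathbb R^n$, let
$$f_w(z):=f(w+z)-f(w)=(A+D_w)z+N(z).$$
Let $\mathcal P$ be the semigroup generated by the flows of these fields for positive times. The elements of $\mathcal P$ fix the origin, and their Jacobians there are the products of matrices $e^{t(A+D_w)}$.

Under Assumption 1, **every element of $\mathcal P$ is attainable**. Indeed, the flow of $f-f(w)$ is attainable by the Lie–Trotter formula, and a translation conjugates it to the flow of $f_w$.

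### 3.2. Contraction or universality

**Theorem 5.** *Consider the system (1) and the chain (4).*

1. *If $\mathcal I_n=\{0\}$, the system is contracting.*
2. *If $\mathcal I_n\ne\{0\}$ and Assumption 1 holds, the system is universal of some order $d\ge2$.*

*In the second case, suppose moreover that $\{0\}$ and $\mathbb R^n$ are the only ideals. Then $V=\mathbb R^n$ and one can take $d\ge n/2$. One can take $d\ge n-1$ unless all matrices $A+D_v$ lie in $\mathfrak{sp}+\mathbb RI$ for some symplectic form.*

**Proof of the first statement.** Let $E_k=\mathcal I_{k-1}\cap\mathcal I_k^\perp$, take $z\in E_k$, and put $v=N(z)\in\mathcal I_k$. Since $D_zv\in\mathcal I_k$, (2) gives
$$\|N(z)\|^2=-z^\top D_zv=0.$$
Using (2) again,
$$z^\top(A+D_w)z\le-\rho\|z\|^2,\qquad z\in E_k,\ w\in\mathbb R^n. \tag{6}$$

If $\mathcal I_n=\{0\}$, then $\mathbb R^n=\bigoplus_kE_k$. The matrices $A+D_w$ are block lower triangular, and their diagonal blocks satisfy (6). Let $W$ act on $E_k$ as $\eta^kI$. For $\|w\|\le c$, the off-diagonal blocks of $W(A+D_w)W^{-1}$ are $O(\eta)$. Hence $P=W^2$ satisfies Definition 1 for small $\eta$. ∎

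The remaining statements are proved in Section 4. In the first case the system is a cascade: each block is a strictly dissipative linear system, driven and modulated by the preceding blocks. The order $n-1$ cannot be improved when $\operatorname{div}N=0$, because all period maps then contract volume.

### 3.3. Incremental and differential passivity

The system is *incrementally passive from rest* if
$$\int_0^T(u-\tilde u)^\top(y-\tilde y)\,dt\ge0$$
for all $T$ and all pairs of solutions starting at $0$. It is *differentially passive* if its variational system is dissipative for the supply $\delta u^\top\delta y$, with a nonnegative storage function that vanishes at $\delta x=0$.

**Theorem 6.** *Under Assumption 1, the following are equivalent.*

*(a) The system (1) is differentially passive.*

*(b) It is incrementally passive from rest.*

*(c) $G^\top\mathcal I_1=\{0\}$.*

*(d) Its input-output map from rest is linear.*

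**Proof.** Suppose (c) holds. The quotient by $\mathcal I_1$ is a linear pH system with the same output. This gives (d), and it gives (a) with the energy of the quotient variation as storage. Integrating along the segment between two inputs shows that (a) implies (b). Since (1) is passive, (d) also implies (b).

Now assume (b). Compare an input having period map $\Phi$ with the same input preceded by a short pulse of area $a$ and followed by one of area $b$. In the limit of short pulses,
$$\tfrac12\|Ga\|^2+(Gb)^\top\big(\Phi(Ga)-\Phi(0)\big)+\tfrac12\|Gb\|^2\ge0.$$
This inequality passes to attainable maps, and hence to $\mathcal P$. Scaling $(a,b)$ to zero shows that $G^\top MG$ is bounded over
$$M\in\mathcal M:=\{I\}\cup\{g'(0):g\in\mathcal P\}.$$

The span of $\mathcal M\operatorname{im}G$ is an ideal containing $\operatorname{im}G$. Solutions from rest stay in it, so it equals $\mathbb R^n$ by Assumption 1. The subspace $\mathcal N=\{z:G^\top\mathcal Mz=0\}$ is an ideal in $\ker G^\top$.

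The vectors $M_1Ga$ span $\mathbb R^n/\mathcal N$, and the covectors $b^\top G^\top M_2$ span its dual, where $M_1,M_2\in\mathcal M$. Therefore $\mathcal M$ is bounded on this quotient. Since
$$e^{D_v}=\lim_{t\downarrow0}e^{t(A+D_{v/t})}, \tag{7}$$
the group generated by the $e^{D_v}$ is also bounded there, and so preserves an inner product.

On the quotient, $\langle z_1,D_{z_2}z_3\rangle$ is thus skew in $(z_1,z_3)$ and symmetric in $(z_2,z_3)$. Such a trilinear form vanishes. Hence $N(\mathbb R^n)\subseteq\mathcal N$, which gives (c). ∎

**Remark 7.** In [1], a shortage of shifted passivity is compensated by output feedback. The feedback $u=-Ky+v$, with $K\ge0$, changes neither the conditions of Proposition 4 nor the ideals contained in $\ker G^\top$. Under those conditions, a system that is not differentially passive therefore cannot be made so by any such gain.

## 4. Proof of Universality

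We first prove two algebraic lemmas on lossless quadratic fields. They allow us to prescribe the linear part of a map in $\mathcal P$ and to vary its quadratic part. Universality then follows by rescaling.

### 4.1. Lie algebras of lossless quadratic fields

The $k$-th *prolongation* of a linear Lie algebra $\mathfrak g$ consists of the homogeneous fields of degree $k+1$ whose $k$-th partial derivatives lie in $\mathfrak g$. We use Cartan's theorem [19]: *an irreducible complex linear Lie algebra whose prolongations are all nonzero is $\mathfrak{sl}$, $\mathfrak{gl}$, $\mathfrak{sp}$ or $\mathfrak{sp}+\mathbb CI$.*

Below, $\mathfrak s$ denotes either $\mathfrak{sl}(E)$ or, if $\dim E\ge4$, a symplectic algebra $\mathfrak{sp}(E)$.

**Lemma 8.** *Let $N\ne0$ be a lossless quadratic field on a Euclidean space $E$. Let $\mathfrak L$ be the Lie algebra generated by a field $A_0z+N(z)$ and by a set of linear fields that includes all $D_v$, $v\in E$. Suppose that the algebra $\mathfrak g$ of linear parts of $\mathfrak L$ is irreducible. Then $\mathfrak s\subseteq\mathfrak g\subseteq\mathfrak s+\mathbb RI$ for some $\mathfrak s$. Moreover, for every quadratic field $q$ with Jacobian in $\mathfrak s$, the algebra $\mathfrak L$ contains a field $q+O(\|z\|^3)$.*

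**Proof.** Let $\varphi$ be the time-one map of $N$. It preserves the norm. It is not linear, since $\varphi(z)=z+N(z)+O(\|z\|^3)$.

We first show that no power of $\operatorname{ad}N$ annihilates all constant fields. Otherwise the pullback
$$\varphi'(z)^{-1}v=\sum_j\frac{(\operatorname{ad}N)^jv}{j!}$$
would be a polynomial for each $v$. Differentiating $\|\varphi(z)\|^2=\|z\|^2$ gives $\varphi(z)=\varphi'(z)^{-\top}z$. So $\varphi$ would be a norm-preserving polynomial map, and hence linear.

Next, $\partial_v\mathfrak L\subseteq E+\mathfrak L$. This holds for the generators, and extends by induction on bracket length. Thus $E+\mathfrak L$ is a Lie algebra. It contains $(\operatorname{ad}(A_0z+N))^jv$, whose part of degree $j$ is $(\operatorname{ad}N)^jv$. Therefore $\mathfrak L$ is infinite-dimensional.

Let $\mathfrak g_k$ consist of the parts of degree $k+1$ of the fields in $\mathfrak L$ that are $O(\|z\|^{k+1})$. Then $\mathfrak g_0=\mathfrak g$ and $\partial_v\mathfrak g_k\subseteq\mathfrak g_{k-1}$ for $k\ge1$. If one $\mathfrak g_k$ vanished, all later ones would too, and $\mathfrak L$ would be finite-dimensional. Hence all $\mathfrak g_k$, and all prolongations of $\mathfrak g$, are nonzero.

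No complex structure commutes with $\mathfrak g$. Otherwise $N$ and $\varphi$ would be holomorphic, and Liouville's theorem would make $\varphi$ linear. The complexification of $\mathfrak g$ is therefore irreducible, and Cartan's theorem applies. In the symplectic case the invariant form is unique up to scale, so it can be taken real. This proves the first claim.

The space $\mathfrak g_1$ is a nonzero $\mathfrak s$-module. The first prolongation of $\mathfrak{sp}+\mathbb RI$ is the irreducible module of Hamiltonian fields of cubic forms, which settles the symplectic case.

Under $\mathfrak{sl}(E)$, the quadratic fields split into two nonisomorphic irreducible modules: the divergence-free fields, and the fields $\alpha(z)z$. Suppose $\mathfrak g_1$ were the second one. By Euler's identity, any element of $\mathfrak g_2$ would have the form $\beta(z)z$. Its derivatives $\beta(z)v+(\partial_v\beta)z$ would be parallel to $z$, forcing $\beta=0$. This contradicts $\mathfrak g_2\neq\{0\}$. ∎

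**Lemma 9.** *Let $N\ne0$ be a lossless quadratic field on $E$. The Lie algebra $\mathfrak h$ generated by the $D_v$ contains a nilpotent matrix of rank one.*

**Proof.** We use induction on $\dim E$. The span of $N(E)$ is $\mathfrak h$-invariant. Let $F$ be a minimal nonzero invariant subspace of it. Then $N(F)\subseteq F$.

*Case 1: $N|_F\ne0$.* Apply Lemma 8 on $F$, with $A_0=0$ and the linear fields $D_v|_F$, $v\in E$. It gives $\mathfrak s\subseteq\mathfrak h|_F\subseteq\mathfrak s+\mathbb RI$.

The elements of $\mathfrak h$ with range in $F$ form a Lie ideal $\mathfrak k$, which contains $D_z$ for all $z\in F$. The matrices $D_z|_F$ are not all scalar, since $N|_F$ is lossless and nonzero. Hence $\mathfrak k|_F\supseteq\mathfrak s$.

By Levi's theorem, $\mathfrak s$ lifts to a subalgebra of $\mathfrak k$. By complete reducibility, this subalgebra preserves a complement of $F$. It annihilates that complement, because its range is in $F$. A rank-one nilpotent of $\mathfrak s$ therefore lifts to one of $\mathfrak h$.

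*Case 2: $N|_F=0$.* By (2), the matrices $\Omega_v:=D_v|_F$ are skew-symmetric, and $z^\top N(v)=-v^\top\Omega_vz$ for $z\in F$. They are not all zero, since $F$ is not orthogonal to $N(E)$.

Let $K$ be the largest invariant subspace on which $v\mapsto\Omega_v$ vanishes, so that $F\subseteq K\ne E$. The Lie ideal
$$\mathfrak n=\mathfrak h\cap\operatorname{Hom}(E/K,F)$$
consists of matrices of square zero. It contains $D_z:v\mapsto\Omega_vz$ for every $z\in F$. If $Y\in\mathfrak h$ induces $\bar Y$ on $E/K$, then
$$[Y,X]=Y|_F\,X-X\bar Y,\qquad X\in\operatorname{Hom}(E/K,F), \tag{8}$$
where the bracket is the matrix commutator. Let $\bar N$ be the lossless field induced on $E/K\cong K^\perp$.

Suppose first that $\bar N\ne0$. By induction, some $\bar Y=p\ell^\top$ is a rank-one nilpotent. Consider its conjugates under the group generated by $\mathfrak h$. Their ranges span a nonzero invariant subspace of $E/K$, so by maximality of $K$ we may assume $\Omega_p\neq0$.

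The two terms in (8) define commuting operators. The first is semisimple, since $Y|_F$ is skew, and the second is nilpotent. By the Jordan decomposition, each preserves $\mathfrak n$. Thus $D_z\bar Y=(\Omega_pz)\ell^\top$ belongs to $\mathfrak n$, and it has rank one for a suitable $z$.

Suppose next that $\bar N=0$. By (8), $\mathfrak n$ is stable under left multiplication by all $\Omega_v$. It is then stable under the compact group $\mathcal O$ obtained as the closure of the group generated by the $e^{\Omega_v}$. Fix $\Omega_w\ne0$ and a nonzero $z\in F$. Then $\mathfrak n$ contains
$$v\mapsto\int_{\mathcal O}O(\Omega_w\Omega_v+\Omega_v\Omega_w)O^\top z\,dO=\frac{2\operatorname{tr}(\Omega_w\Omega_v)}{\dim F}\,z.$$
The equality holds because a symmetric matrix commuting with an irreducible group is scalar. This map is nonzero at $v=w$, so it has rank one. ∎

### 4.2. Prescribing the linear part

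Let $\mathcal I_n\ne\{0\}$, and let Assumption 1 hold. Choose an ideal $\mathcal I'$ that is maximal among those properly contained in $\mathcal I_n$. We work with the quotient system on $V=\mathbb R^n/\mathcal I'$, which inherits Assumption 1, and keep the notation $A$, $N$, $\mathcal P$. The subspace $E=\mathcal I_n/\mathcal I'$ has the following properties.

- It is invariant under $\mathcal P$, and the matrices $A+D_w$, $w\in V$, act irreducibly on it.
- $N|_E\ne0$, because $\mathcal I_{n+1}=\mathcal I_n$.
- For $g\in\mathcal P$, the spectrum of $g'(0)$ on $V/E$ lies in the open unit disc, by (6).

Apply Lemma 8 to the algebra $\mathfrak L$ generated by the fields $f_w|_E$. Since $\operatorname{tr}A|_E<0$, we have $\mathfrak g=\mathfrak s+\mathbb RI$. Let $\mathbf S$ be the corresponding group $SL(E)$ or $Sp(E)$.

The planar case is special. If $\dim E=2$, then $N|_E=c(-z_2^2,z_1z_2)$ in suitable orthonormal coordinates. Its divergence is nonzero, and its Jacobians generate $\mathfrak{gl}(E)$. Hence $N|_E\in\mathfrak L$, and the last conclusion of Lemma 8 holds for *every* quadratic field $q$.

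The 2-jets at $0$ of the maps $g|_E$, $g\in\mathcal P$, form a semigroup. It lies in the connected Lie group whose algebra consists of the 2-jets of $\mathfrak L$. By accessibility [17], it has nonempty interior in that group. Call $g$ *regular* if its jet is an interior point. The composition of a regular element with any element of $\mathcal P$ is regular.

Let $\Sigma$ be the set of matrices $g'(0)|_E$ with $g\in\mathcal P$, and let $\Sigma^\circ$ be the subset coming from regular $g$. Then $\Sigma^\circ$ is open in $\mathbb R_{>0}\mathbf S$. Writing $\overline\Sigma$ for the closure of $\Sigma$ in this group, openness gives $\overline\Sigma\,\Sigma^\circ\subseteq\Sigma^\circ$.

We need the following theorem of San Martin and Tonelli [20, 21]: *if $\Gamma$ is a proper subsemigroup of $\mathbf S$ with nonempty interior, there are nonzero subspaces $W,W'$ of complementary dimensions such that $hW\cap W'=\{0\}$ for all $h\in\Gamma$.* In their terms, the invariant control set of $\Gamma$ in some nontrivial flag manifold lies in an open Bruhat cell. Projection to a Grassmannian gives the form stated here.

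**Lemma 10.** *$\kappa\mathbf S\subseteq\Sigma^\circ$ for all sufficiently small $\kappa>0$. If $\dim E=2$, this holds for all $\kappa>0$.*

**Proof.** By (7) and Lemma 9, $\overline\Sigma$ contains a nontrivial group
$$U=\{I+tp\ell^\top:t\in\mathbb R\}\subset\mathbf S.$$
By Gaussian elimination, in block form in the symplectic case, $\mathbf S$ is a product of finitely many conjugates of $U$.

Let $\Gamma$ be the image of $\overline\Sigma$ in $\mathbf S$, obtained by normalizing determinants. Suppose it is proper, and take $W,W'$ as above. Let $\Delta(h)$ be the determinant, in fixed bases, of the map $W\to E/W'$ induced by $h$.

For $h_1,h_2\in\Gamma$, the function
$$t\mapsto\Delta\big(h_1(I+tp\ell^\top)h_2\big)$$
is affine and never zero, so it is constant. Since $\Gamma$ has interior, analyticity makes it constant for all $h_1,h_2\in\mathbf S$. Thus $\Delta$ is invariant under all conjugates of $U$, and is a nonzero constant on $\mathbf S$. But $\mathbf S$ acts transitively on lines, so $\Delta$ has a zero. This contradiction shows that $\Gamma=\mathbf S$.

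Consequently, for each $h\in\mathbf S$ there is $c_h>0$ with $c_h\,hUh^{-1}\subset\overline\Sigma$. Taking a finite product gives $c\,\mathbf S\subset\overline\Sigma$ for one constant $c>0$. Now multiply by an element of $\Sigma^\circ$ and by $e^{tA}|_E$, whose determinant decreases continuously to zero. This gives all small $\kappa$. If $\dim E=2$, we may also multiply by the matrices $e^{D_v}|_E$, whose determinants take all positive values. ∎

### 4.3. Completion of the proof of Theorem 5

Choose a splitting $E=V_c\oplus E_s$ as follows:

- if $\dim E=2$, take $V_c=E$;
- if $\dim E\ge3$ and $\mathbf S=SL(E)$, take $\dim E_s=1$;
- if $\mathbf S=Sp(E)$, take both summands Lagrangian.

In each case $d=\dim V_c\ge2$. When $E=\mathbb R^n$, these are the orders claimed in the theorem.

Call a continuous map from an open subset of $V$ to $V$ *visible* if it can be approximated as in Definition 2. That is, on each compact set, to each accuracy, and for all small $\varepsilon$, it is approximated by some $\varepsilon^{-1}\Phi(\varepsilon\,\cdot)$. Visible maps are closed under composition and limits. Translations are visible by Assumption 1, and so are the linear maps $g'(0)$ with $g\in\mathcal P$.

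*Step 1: affine maps.* Let $h$ be a linear map of $V_c$ with $\det h>0$. By Lemma 10, $\Sigma^\circ$ contains a matrix $\operatorname{diag}(h,h_s)$ with $\|h_s\|<1$. Indeed, for small $\kappa$ take $h_s=\kappa^{d+1}/\det h$ in the second case, and $h_s=\kappa^2h^{-\top}$ in the third. The block $h_s$ is absent in the first case.

Choose a regular $g$ with $h=I$, and put $M=g'(0)$. This matrix fixes $V_c$ pointwise, and its spectrum on $V/V_c$ lies in the open unit disc. Hence $M^k$ converges to a visible projector $\Pi$ onto $V_c$, with $\Pi E_s=\{0\}$.

Let $\mathcal R$ be the class of maps $\Psi$, from open subsets of $V_c$ to $V_c$, for which $\Psi\circ\Pi$ is visible. It is closed under composition and limits, and it contains all orientation-preserving affine maps.

*Step 2: quadratic flows.* Write $g(z)=Mz+C(z)+O(\|z\|^3)$ with $C$ quadratic, and let $q=\Pi C|_{V_c}$. The iterates of $\varepsilon^{-1}g(\varepsilon\,\cdot)$ satisfy
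$$z_{k+1}=Mz_k+\varepsilon C(z_k)+O(\varepsilon^2).$$
While they remain bounded, $(I-\Pi)z_k=O(\theta^k+\varepsilon)$ for some $\theta<1$. Thus $x_k=\Pi z_k$ satisfies
$$x_{k+1}=x_k+\varepsilon q(x_k)+O(\varepsilon\theta^k+\varepsilon^2).$$
This is Euler's scheme for $q$, with total error $O(\varepsilon)$ over $\lfloor t/\varepsilon\rfloor$ steps. By the discrete Gronwall inequality, $z_{\lfloor t/\varepsilon\rfloor}$ converges to the time-$t$ flow of $q$ from $\Pi z_0$. The convergence is locally uniform wherever that flow exists. Hence the forward flow of $q$ belongs to $\mathcal R$.

Since $g$ is regular, Lemma 8 allows us to replace it by an element of $\mathcal P$ whose 2-jet on $E$ is that of $(\mathrm{id}+\tilde q)\circ g$. Here $\tilde q$ is any small quadratic field with Jacobian in $\mathfrak s$, or any small quadratic field if $\dim E=2$. This adds $\Pi\tilde q|_{V_c}$ to $q$. The limiting projector may change outside $E$, but precomposition with $\Pi$ removes that change.

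Every quadratic field $r$ on $V_c$ has the form $\Pi\tilde q|_{V_c}$. In coordinates $(x,\zeta)\in V_c\oplus E_s$, take $\tilde q=(r(x),-\zeta\operatorname{div}r(x))$ in the second case, and the Hamiltonian field of $\zeta^\top r(x)$ in the third. Thus $\mathcal R$ contains the forward flows of an open set of quadratic fields.

*Step 3: all diffeomorphisms.* Let $\mathcal C$ be the set of polynomial fields on $V_c$ whose forward flows belong to $\mathcal R$. It is a convex cone by the Lie–Trotter formula. By Step 1, it contains all affine fields and is invariant under rotations.

Its homogeneous quadratic part has an interior point, by Step 2. The average of this point over $SO(d)$ is again interior. That average is zero, because no nonzero quadratic field commutes with all rotations when $d\ge2$. Hence $\mathcal C$ contains all fields of degree at most two.

By the commutator formula for flows, $\mathcal C\cap(-\mathcal C)$ is a Lie algebra. We claim that it contains all polynomial fields. Let $\mathcal E(x)=x$. In each positive degree, the homogeneous fields split into two irreducible $\mathfrak{gl}_d$-modules: the divergence-free fields and the multiples of $\mathcal E$. For $k\ge2$,
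$$[x_1\mathcal E,\,x_1^k\partial_2]=(k-1)x_1^{k+1}\partial_2,\qquad \operatorname{div}[x_1^k\partial_2,\,x_2\mathcal E]=(d+1)x_1^k.$$
So both modules in degree $k+1$ are obtained from degree $k$, and the claim follows by induction.

Finally, an orientation-preserving diffeomorphism of $\mathbb R^d$ is smoothly isotopic to the identity. It is therefore the time-one map of a smooth time-dependent field. On compact sets, this field can be approximated by polynomial fields that are piecewise constant in time. Hence the diffeomorphism belongs to $\mathcal R$, as required by Definition 2. ∎

## 5. Case Studies

Richness and the chain (4) are unaffected by linear changes of coordinates, so we use physical variables.

### 5.1. Synchronous generator connected to a resistor

The sixth-order model in [1] has fluxes $\psi=(\psi_d,\psi_q,\psi_f,\psi_{kd},\psi_{kq})$, rotor momentum $p$, speed $\omega=p/m$ and currents $I=\Lambda\psi$. The inverse inductance matrix $\Lambda>0$ is block diagonal with respect to the index groups $(d,f,kd)$ and $(q,kq)$. The field voltage and the torque act along $\partial_f$ and $\partial_p$. With
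$$X_d=-r\partial_d+\psi_q\partial_p,\qquad X_q=-r\partial_q-\psi_d\partial_p,\qquad Z=\psi_d\partial_q-\psi_q\partial_d,$$
the drift is
$$f=I_dX_d+I_qX_q+\omega(Z-d_m\partial_p)-R_fI_f\partial_f-R_{kd}I_{kd}\partial_{kd}-R_{kq}I_{kq}\partial_{kq}.$$

**Corollary 11.** *If $\Lambda_{d,f}$, $\Lambda_{kd,f}$ and $\Lambda_{kq,q}$ are nonzero, the generator is universal of order at least two, for all positive resistances and every positive friction coefficient $d_m$.*

**Proof.** We verify Assumption 1 directly. The affine maps that are attainable together with their inverses form a closed group. Let $\mathfrak e$ be its Lie algebra, which contains $\partial_f$ and $\partial_p$.

We use the following rule. Let $X\in\mathfrak e$, and suppose the pullback of $f$ by $e^{\lambda X}$ is a polynomial in $\lambda$ of odd degree $k$, with affine leading coefficient $Y$. Then $Y\in\mathfrak e$. To see this, follow the pulled-back field for time $t/|\lambda|^k$ and let $\lambda\to\pm\infty$.

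1. For $X=\partial_p$, the rule gives $Z\in\mathfrak e$. Thus $\mathfrak e$ is invariant under rotations of $(\psi_d,\psi_q)$.
2. For $X=\partial_f$, it gives $\Lambda_{d,f}X_d-R_{kd}\Lambda_{kd,f}\partial_{kd}\in\mathfrak e$. A half-turn reverses $X_d$ and fixes $\partial_{kd}$, so both belong to $\mathfrak e$.
3. The flow of $X_d$ sends $(\psi_d,p)$ to $(\psi_d-r\lambda,\,p+\lambda\psi_q)$. The pullback of $f$ is cubic in $\lambda$, with leading coefficient $(r/m)\psi_q\partial_p$. Hence $\psi_q\partial_p,\partial_d\in\mathfrak e$, and a quarter-turn gives $\psi_d\partial_p,\partial_q\in\mathfrak e$.
4. Put $\mu=I_d-\Lambda_{d,d}\psi_d$ and $Y=\mu\partial_p-R_{kq}\Lambda_{kq,q}\partial_{kq}$. For $X=\partial_q$, the rule gives $Y-\omega\partial_d\in\mathfrak e$, and a half-turn separates the two terms. Since $[[Y,p\partial_d],\psi_d\partial_p]=\mu\partial_p$, we obtain $\partial_{kq}\in\mathfrak e$.

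All translations are therefore attainable.

Next, suppose $\mathcal I_k$ contains the coordinate vectors $e_d,e_q,e_p$. It contains $Ae_d$, and hence
$$v=R_f\Lambda_{d,f}e_f+R_{kd}\Lambda_{d,kd}e_{kd}.$$
Then $\mathcal I_{k+1}$ contains
$$D_{e_p}e_d=e_q/m,\qquad D_{e_p}e_q=-e_d/m,\qquad D_{e_q}v=\big(R_f\Lambda_{d,f}^2+R_{kd}\Lambda_{d,kd}^2\big)e_p.$$
By induction $\mathcal I_6\ne\{0\}$, and Theorem 5 applies. ∎

### 5.2. Controlled rigid body

With diagonal inertia $M>0$ and diagonal feedback gain $R>0$, the rigid body of [1] reads
$$\dot p=p\times M^{-1}p-RM^{-1}p+Gu.$$
Its nonlinearity $N(p)=(\alpha_1p_2p_3,\alpha_2p_3p_1,\alpha_3p_1p_2)$ is divergence-free.

If two moments of inertia coincide, say $\alpha_3=0$, then $\mathcal I_1\subseteq\{p_3=0\}$ and $\mathcal I_2=\{0\}$. The body is contracting for every such gain.

If the moments are distinct, then $N(\mathbb R^3)$ spans $\mathbb R^3$, so $\mathcal I_k=\mathbb R^3$ for all $k$. Number the axes so that the second is the intermediate one. A direct computation shows that the nonzero proper subspaces preserved by $N$ are the three axes and the two planes $\alpha_3p_1^2=\alpha_1p_3^2$. By Proposition 4 and Theorem 5, a single torque in any direction outside these subspaces makes the body universal of order two, however large the gain is.

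### 5.3. A universal system that is shifted passive at every equilibrium

Consider the single-port system
$$\dot x_1=-x_1-x_3-x_2x_3+u,\qquad \dot x_2=-x_2+x_1x_3,\qquad \dot x_3=x_1-x_3+u,$$
with $y=x_1+x_3$. The steady-state equations give $x_1(2+x_3^2)=0$, so the only equilibrium for $u=\bar u$ is $\bar x=(0,0,\bar u)$. The matrix $D_{\bar x}$ is skew-symmetric, and hence
$$\frac{d}{dt}\,\tfrac12\|x-\bar x\|^2=-\|x-\bar x\|^2+(u-\bar u)(y-\bar y).$$
The test of [1] thus holds strictly at every forced equilibrium, and each of them is globally exponentially stable.

On the other hand, $G=(1,0,1)^\top$ satisfies $N(G)=e_2$ and $D_Ge_2=-e_1$. Since $\operatorname{div}N=0$, Proposition 4(b) applies. The span of $N(\mathbb R^3)$ contains $e_1$ and $e_2$, and $Ae_1=e_3-e_1$. Hence $\mathcal I_k=\mathbb R^3$ for all $k$. The system is universal of order two and is not differentially passive.

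## 6. Conclusion

For quadratic affine pH systems with positive definite dissipation and rich ports, contraction and differential passivity are decided by the chain (4). Contraction requires a cascade, and differential passivity requires a linear input-output map. Every such system that is not a cascade is universal under periodic inputs, even if it is shifted passive at all of its equilibria.

The proofs place no bound on the amplitude or the period of the inputs. Estimating the smallest amplitude that destroys entrainment, and classifying systems whose ports are not rich, remain open.
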